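\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Homomorphism Problems with a Hidden Maltsev Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of deciding whether a finite relational structure $\cG$ has a homomorphism to a finite relational structure $\cH$, when both are part of the input and their relations are listed explicitly.

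We show that this problem is solvable in deterministic polynomial time whenever the core of $\cH$ has a Maltsev polymorphism or, equivalently, $\cH$ has a quasi Maltsev polymorphism. Neither the core nor the polymorphism is given. Here existence is all that an algorithm can use, since by a theorem of Chen and Larose a quasi Maltsev polymorphism cannot be found in polynomial time unless $\mathrm{P}=\mathrm{NP}$. The result also holds for list polymorphisms, which may use a different operation at each variable. Under the same assumption on $\cH$, we compute in polynomial time a homomorphism from $\cH$ onto a structure isomorphic to its core.
\end{abstract}

\section{Motivation and Background}

\paragraph{CSP Motivation}
An instance of the \emph{constraint satisfaction problem} (CSP) is a pair $(\cG,\cH)$ of relational structures, and the question is whether $\cG$ has a homomorphism to $\cH$. By the dichotomy theorem \cite{B17,Z20}, for each fixed $\cH$ the problem is polynomial time solvable if the core of $\cH$ has a Taylor polymorphism, and is NP-complete otherwise. An algorithm is \emph{uniform} for a class of targets if it takes $\cH$ as part of the input, and is correct whenever $\cH$ is in the class \cite{CL}. Zhuk \cite[Problem 1]{Z20} asked whether the class of all tractable targets has a uniform polynomial time algorithm.

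Local consistency is such an algorithm for the targets of bounded width \cite{Barto}. The other classical source of tractability is a \emph{Maltsev} polymorphism, which covers linear equations and coset constraints over arbitrary finite groups. The algorithm of Bulatov and Dalmau \cite{BD} for this case must be given the polymorphism. The standard affine relaxations do not need it, but they fail on some Maltsev targets \cite{LP}.

There are two difficulties. The first is that the polymorphism is unknown. Kinne, Murali and Rafiey \cite{KMR} proposed an algorithm meant to use only its existence. Later work treats the question as open \cite{BW}, with the conservative case settled by Carbonnel \cite{Car}. Recently Deli\'c and Syed \cite{DS} announced a polynomial time test for the existence of a Maltsev polymorphism. For targets that have a Maltsev polymorphism themselves, a uniform algorithm is equivalent to an algorithm that finds one \cite[Theorem 4.7]{CL}.

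The second difficulty is that the core is unknown. Tractability is a property of the core, and passing to the core is free only when $\cH$ is fixed. The core of $\cH$ has a Maltsev polymorphism exactly when $\cH$ has a \emph{quasi Maltsev} polymorphism, that is, one satisfying
\[
h(a,b,b)=h(b,b,a)=h(a,a,a).
\]
Deciding whether such an $h$ exists is NP-complete \cite[Theorem 6.2]{CL}. A proposed $h$ is easy to check, so $h$ cannot be found in polynomial time even when it is promised to exist, unless $\mathrm{P}=\mathrm{NP}$. A uniform algorithm for this class therefore cannot begin by finding the polymorphism.

The best bounds that we know for this class come from algorithms for all Taylor targets. For a target with $d$ elements and input length $N$, Zhuk's universal algorithm \cite{Z26} takes time $N^{O(d)}$, and Bodirsky \cite{Bod} improved this to $\widetilde O(d^{O(d)}N^6)$.

\paragraph{Graph Theory Motivation}
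In the \emph{list homomorphism problem} we are given digraphs $G$ and $H$ and a list $L(x)\subseteq V(H)$ for each vertex $x$ of $G$. We ask for a homomorphism that maps each vertex into its list. Following \cite{KMR}, a ternary \emph{list polymorphism} consists of one operation on each list, such that the operations at adjacent vertices of $G$ jointly preserve the arcs of $H$. Maltsev digraphs have a majority polymorphism \cite{Kazda}, but Maltsev list instances can encode every Maltsev CSP \cite{KMR}.

A list instance may become Maltsev only after it is retracted to smaller lists. Finding retractions is hard in general, and even recognizing cores of graphs is coNP-complete \cite{HN}. It is natural to ask whether the mere existence of such smaller lists makes the instance easy to decide. We show that it does.

\section{Our Results}

A \emph{CSP instance} has finitely many variables, a finite list of values for each variable, and constraints of any arity, each given by its allowed tuples. A list polymorphism of the instance consists of one operation on each list, such that together they preserve every constraint.

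\begin{theorem}\label{thm:main}
There is a deterministic polynomial time algorithm that accepts every CSP instance with a solution, and rejects every CSP instance that has no solution and admits a quasi Maltsev list polymorphism. In particular, the following can be decided in time polynomial in the size of the whole input.
\begin{enumerate}
\item Whether $\cG$ has a homomorphism to $\cH$, provided that the core of $\cH$ has a Maltsev polymorphism.
\item Whether a digraph $G$ has a homomorphism to a digraph $H$ respecting lists $L$, provided that $(G,H,L)$ admits a quasi Maltsev list polymorphism.
\end{enumerate}
\end{theorem}

The theorem is about decision, and it has no search version unless $\mathrm{P}=\mathrm{NP}$. Indeed, any solution of any instance gives a constant quasi Maltsev list polymorphism (compare \cite[Remark 1.6]{Bod}). Nevertheless, the hidden core can be recovered up to isomorphism.

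\begin{theorem}\label{thm:core}
Given a relational structure $\cH$ that has a quasi Maltsev polymorphism, one can compute in polynomial time a structure $M$ isomorphic to the core of $\cH$, a homomorphism from $\cH$ onto $M$, and a Maltsev polymorphism of $M$.
\end{theorem}

A homomorphism from $M$ back to $\cH$ would complete these data to a quasi Maltsev polymorphism of $\cH$. So all of the hardness in \cite{CL} lies, for this condition, in that one map.

The idempotent case of Theorem~\ref{thm:main} and the following consequence are the two statements put forward in \cite{KMR}. For the decision part of the corollary see also \cite{DS}. Our proofs use no result of either paper.

\begin{corollary}\label{cor:meta}
One can decide in polynomial time whether a relational structure has a Maltsev polymorphism, or a CSP instance has a Maltsev list polymorphism, and find one if it exists.
\end{corollary}

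Our algorithm builds a \emph{library} of small structures with known Maltsev polymorphisms. The hidden Maltsev retract is never located, but its identity map is a Maltsev combination of maps that factor through the library. This is enough to answer questions about it. The library is updated as the constraints are added, and each constraint is added in several steps, along a chain of equivalence relations that the algorithm discovers.

Several ingredients are borrowed. Forks and frames come from \cite{BD,DR}, and our linear test strengthens the affine relaxation \cite{BGWZ}. Weakening a constraint along congruences until a linear equation appears is central to \cite{Z20}, and a reduction to supernilpotent algebras appears in \cite{Z26}. Greedy computation of cores from a homomorphism test is standard, as is the simulation of constants in a core \cite{BJK}. What is new, to our knowledge, is the library, its use in the linear test, and the proof that the chain becomes fine enough.

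\section{Preliminaries and Notation}

We use finite many-sorted structures. A structure $A$ has a set $A_w$ for each sort $w$, and each of its relations is a subset of a prescribed product of these sets. Homomorphisms preserve sorts and relations, and we write $fa$ for $f(a)$. A \emph{polymorphism} is a homomorphism $A^k\to A$, where the power is taken in each sort. A \emph{retract} of $B$ is an induced substructure $C$ with a homomorphism $r:B\to C$ that fixes $C$ pointwise. A retract of minimum size is a \emph{core} of $B$, and all of its endomorphisms are automorphisms.

A ternary polymorphism $m$ is \emph{Maltsev} if $m(a,b,b)=m(b,b,a)=a$ in every sort.

\begin{lemma}\label{lem:retract}
The following are equivalent: $B$ has a quasi Maltsev polymorphism; the core of $B$ has a Maltsev polymorphism; some retract of $B$ has a Maltsev polymorphism.
\end{lemma}
\begin{proof}
Let $h$ be quasi Maltsev and let $r$ retract $B$ to a core $C$. Then $g(a)=rh(a,a,a)$ is an automorphism of $C$, and $g^{-1}rh$ is Maltsev on $C$. Conversely, if $m$ is Maltsev on the image of a retraction $r$, then $m(ra,rb,rc)$ is quasi Maltsev on $B$.
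\end{proof}

A \emph{pin} $\alpha\mapsto b$ requires a homomorphism $A\to B$ to send $\alpha$ to $b$. For a list $\pi$ of pins, $\Hom_\pi(A,B)$ is the set of homomorphisms obeying all of them. If $g$ is a map defined on $B$, then $g\pi$ is obtained from $\pi$ by replacing each value $b$ with $gb$.

\begin{example}
The undirected $6$-cycle retracts to an edge, so it has a quasi Maltsev polymorphism. Yet homomorphism to the $6$-cycle with pins is NP-complete \cite{FHH}. Thus our assumption does not survive the fixing of values, which is the basic operation of the known Maltsev algorithms.
\end{example}

\subsection{From CSP to Arc Structures}

A CSP instance is a structure $B$ whose sorts are the variables, whose sets $B_w$ are the lists, and whose relations are the constraints. Its polymorphisms are the list polymorphisms. Let $\one$ be the structure with one element in each sort, named after the sort, and one tuple in each relation. A \emph{solution} of $B$ is a homomorphism $\one\to B$. We call $B$ \emph{subdirect} if it has a solution and each of its elements is a value of some solution.

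A pair $(\cG,\cH)$ gives the instance whose variables are the elements of $\cG$, with the whole of $\cH$ as each list, and one constraint for each tuple of $\cG$. Polymorphisms of $\cH$ are list polymorphisms of this instance. A triple $(G,H,L)$ is an instance with one constraint for each arc of $G$. So both items of Theorem~\ref{thm:main} follow from its first sentence.

An \emph{arc structure} is one in which every relation, called an \emph{arc}, is the graph of a partial map $p:B_u\to B_v$ between two distinct sorts. It is \emph{total} if all these maps are total. Replace each constraint $R$ on $v_1,\dots,v_k$ by a new variable with list $R$ and the $k$ projections to $v_1,\dots,v_k$. This preserves solvability, and polymorphisms extend coordinatewise. Hence we may assume that the input is an arc structure.

\subsection{Structures with a Known Maltsev Polymorphism}

Let $M$ have a Maltsev polymorphism $m$. The set $X=\Hom_\pi(A,M)$ is closed under $m$, applied pointwise. Order the elements of $A$. A \emph{fork at $\alpha$} is a pair $(s,t)\in X^2$ that agrees on all elements before $\alpha$, and its \emph{value} is $(s\alpha,t\alpha)$. A \emph{frame} contains one fork for each $\alpha$ and each value occurring at $\alpha$. Its \emph{translations} are the maps $f\mapsto m(f,s,t)$ for $(s,t)$ in the frame.

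Let $K=\mathbb Z/q\mathbb Z$ with $q\ge2$, and let $K[D]$ be the free $K$-module with basis $D$. We identify a map $f:A\to M$ with the vector $(f\alpha)_{\alpha}$ of basis elements, so that maps can be combined linearly. Maps between sets are extended linearly to their free modules.

\begin{lemma}\label{lem:frames}
\begin{enumerate}
\item[(a)] Every member of $X$ is obtained from any other by a sequence of translations of any given frame.
\item[(b)] Given $A,\pi,M,m$ and $q$ in binary, one can compute in polynomial time a frame of $X$ and a subset of $X$ with the same $K$-span as $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $f,g\in X$ agree before $\alpha$. The frame has a fork $(s,t)$ at $\alpha$ with value $(f\alpha,g\alpha)$, and $m(f,s,t)$ agrees with $g$ up to and including $\alpha$.

(b) When $m$ is given, the algorithm of \cite{BD} decides whether $\Hom_\pi(A,M)$ is empty in time polynomial in both $A$ and $M$ (see \cite[Example 4.4]{CL}). By adding pins it also finds a member. A fork with a given value is such a homomorphism from two copies of $A$ glued along an initial segment, so we can compute a frame.

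A translation acts separately at each $\alpha$, so it extends to a linear map. Start with one member of $X$, and add translates of the current members as long as this enlarges the span. The final span is closed under translations, so it contains $X$ by (a). Each addition at least doubles the span, and linear systems over $K$ are solvable in polynomial time \cite{KB}.
\end{proof}

\subsection{Facts from Universal Algebra}

We use the following facts about an algebra with a Maltsev term $m$; see \cite{FM}. Congruences permute and form a modular lattice. Every reflexive compatible binary relation is a congruence. The commutator $[\alpha,\beta]$ is symmetric, monotone, distributes over joins, and is contained in $\alpha\wedge\beta$. We have $[\beta,\alpha]\le\delta$ if and only if the \emph{term condition}
\begin{equation}\label{eq:tc}
t(a,\bar x)\mathrel\delta t(a,\bar x')\ \Longrightarrow\ t(b,\bar x)\mathrel\delta t(b,\bar x')
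\end{equation}
holds for all polynomials $t$, all $a\mathrel\beta b$, and all $\bar x\mathrel\alpha\bar x'$. This condition passes to reducts, and it is unaffected by factoring out a congruence below $\alpha\wedge\beta\wedge\delta$.

\begin{lemma}\label{lem:sigma}
Let $m$ be a Maltsev operation on a finite set $Y$, and let $\beta\le\alpha$ be congruences of $(Y,m)$ with $[\alpha,\beta]=0$. For each $\alpha$-class $z$ there are an abelian group $V_z$ of order at most $|Y|$ and a map $\sigma:\beta\cap z^2\to V_z$ with the following properties.
\begin{enumerate}
\item[(a)] $\sigma(a,b)=0$ if and only if $a=b$.
\item[(b)] For each term $\tau$ and $\alpha$-classes $z_1,\dots,z_\ell$ there are group homomorphisms $\Lambda_t$ such that $\sigma(\tau\bar a,\tau\bar b)=\sum_t\Lambda_t\sigma(a_t,b_t)$ whenever $(a_t,b_t)\in\beta\cap z_t^2$ for all $t$. If $\tau=m$ and $z_1=z_2=z_3$, then these homomorphisms are $1,-1,1$.
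\item[(c)] There is a map $\psi:z\to V_z$ with $\sigma(a,b)=\psi(a)-\psi(b)$ on $\beta\cap z^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite[Proposition 5.7]{FM}, on each $\beta$-class $m$ is $x-y+z$ for an abelian group, whose zero can be chosen freely. Moreover, every term $\tau$ satisfies
\begin{equation}\label{eq:commute}
m(\tau\bar a,\tau\bar b,\tau\bar c)=\tau\big(m(a_1,b_1,c_1),\dots,m(a_\ell,b_\ell,c_\ell)\big)
\quad\text{if } a_t\mathrel\beta b_t\mathrel\alpha c_t\text{ for all }t.
\end{equation}
Choose $o_z\in z$, let $V_z$ be its $\beta$-class with zero $o_z$, and put $\sigma(a,b)=m(a,b,o_z)$. If $m(a,b,o_z)=m(b,b,o_z)$, then the term condition lets us replace $o_z$ by $b$, so $a=b$. This proves (a).

For (b), let $o'=\tau(o_{z_1},\dots,o_{z_\ell})$ and let $z$ be its $\alpha$-class. For $(a,b)\in\beta\cap z^2$, equation \eqref{eq:commute} for the term $m$ and the triples $(a,b,o')$, $(b,b,o')$, $(b,b,o_z)$ gives $m(a,b,o_z)=m(m(a,b,o'),o',o_z)$. Together with \eqref{eq:commute} for $\tau$, this gives
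\[
\sigma(\tau\bar a,\tau\bar b)=\Lambda\big(\sigma(a_1,b_1),\dots,\sigma(a_\ell,b_\ell)\big),
\qquad\text{where }\Lambda(\bar x)=m(\tau\bar x,o',o_z).
\]
The map $\Lambda:\prod_tV_{z_t}\to V_z$ preserves zero and commutes with $m$ by \eqref{eq:commute}, so it is a group homomorphism. In the special case, $o'=o_z$ and $\Lambda=m$.

The special case, applied to the pairs $(a,b),(b,b),(b,c)$, gives $\sigma(a,c)=\sigma(a,b)+\sigma(b,c)$. For (c), let $\psi(a)=\sigma(a,c)$ with $c$ a fixed representative of the $\beta$-class of $a$.
\end{proof}

We also need tame congruence theory. Write $\alpha\prec\beta$ if $\alpha<\beta$ and no congruence lies strictly between them.

\begin{theorem}[Hobby and McKenzie {\cite[2.3, 2.8, 4.17, 4.31, 8.5]{HM}}]\label{thm:tct}
Let $\mathbf S$ be a finite algebra with a Maltsev term, and let $\alpha\prec\beta$ be congruences. There is a unary polynomial $e$ with $e^2=e$ and $e(\beta)\not\subseteq\alpha$ such that the algebra induced on $U=e(S)$ has two elements or is nilpotent. Restriction to $U$ is a lattice homomorphism onto the congruence lattice of this induced algebra.
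\end{theorem}

In a nilpotent algebra with a Maltsev term, $\gamma\prec\delta$ implies $[1,\delta]\le\gamma$. Otherwise $\delta=\gamma\vee[1,\delta]$, and iterating gives $\delta=\gamma\vee[1,[1,\dots[1,\delta]\dots]]=\gamma$.

\section{Algorithm}

Throughout, $B$ is the structure that the algorithm sees. In the analysis, $r:B\to C$ is a retraction and $m$ is a Maltsev polymorphism of $C$. No procedure has access to $C$, $r$ or $m$. We put $K=\mathbb Z/q\mathbb Z$ with $q=(n+1)!$, where $n$ is the size of the largest list.

\paragraph{Faithful tests and libraries}
We cannot expect to decide questions with pins in $B$ exactly. The following weaker guarantee is exact whenever the pinned values happen to lie in $C$.

\begin{definition}[faithful test]
A test with inputs $(A,\pi)$, where $\pi$ has values in $B$, is \emph{faithful} if
\begin{enumerate}
\item[(T1)] it accepts whenever $\Hom_\pi(A,B)\ne\emptyset$, and
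\item[(T2)] whenever it accepts, $\Hom_{r\pi}(A,C)\neq\emptyset$.
\end{enumerate}
It is \emph{pair faithful} if this holds whenever $\pi$ consists of two pins of the same sort.
\end{definition}

\begin{definition}[library]
A \emph{library} is a set $\cM$ of structures, each given with a Maltsev polymorphism. It is a \emph{library for $C$} if for all $c,d\in C$ of the same sort there are $M\in\cM$ and homomorphisms $x:C\to M$ and $y:M\to C$ such that $yx$ fixes $c$ and $d$.
\end{definition}

Suppose that there are no relations and no sort of $C$ is empty. Then $\{M_2\}$ is a library for $C$, where $M_2$ has $\mathbb Z_2$ in each sort, with the operation $a+b+c$.

Libraries and tests can be converted into each other.

\medskip\noindent\textsc{Ask}$(B,\cM;A,\pi)$. For each $M\in\cM$, compute a frame of $\Hom(B,M)$. Accept if $\Hom_{x\pi}(A,M)\neq\emptyset$ for every $M$ and every map $x$ occurring in its frame.

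\medskip\noindent\textsc{Shrink}$(B,T,\bar c)$, for a test $T$ and a tuple $\bar c$ of elements of $B$. In all calls to $T$, the current images of the entries of $\bar c$ are pinned to $\bar c$.
\begin{enumerate}
\item Start with $M=B$. As long as $T$ accepts the result of identifying some two distinct elements of $M$ of the same sort, identify them.
\item Glue $M^3$ to a copy of $M$ by identifying $(a,b,b)$ and $(b,b,a)$ with $a$, for all $a,b$. In turn, identify each remaining triple with an element of the copy of $M$, chosen so that $T$ accepts.
\item If this produces a Maltsev polymorphism of $M$, return $M$ with it. Otherwise return nothing.
\end{enumerate}

\noindent\textsc{Build}$(B,T)$. Collect the outputs of \textsc{Shrink}$(B,T,(c,d))$ over all $c,d\in B$ of the same sort.

\paragraph{Adding one arc}
Let $B$ be a total arc structure whose last arc is $p:B_u\to B_v$, and let $B^0$ be $B$ without this arc. Suppose that we have a library $\cM_0$ in the signature of $B^0$. We keep a chain
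\[
1=\theta_0\ge\theta_1\ge\dots\ge\theta_k=0
\]
of equivalence relations on $B_v$, from the total relation down to equality. Put
\[
R_l=\{(a,b)\in B_u\times B_v: pa\mathrel{\theta_l}b\},
\]
and let $B^i$ be $B^0$ with the relations $R_1,\dots,R_i$ added. Then $R_k$ is the arc $p$. We will compute libraries $\cM_1,\dots,\cM_k$ in the signatures of $B^1,\dots,B^k$.

For an equivalence relation $\gamma$ on $B_v$ and $1\le l\le k$, consider $\theta_l\vee(\gamma\wedge\theta_{l-1})$. We say that $\gamma$ \emph{avoids} step $l$ if this relation is $\theta_l$, that it \emph{covers} the step if it is $\theta_{l-1}$, and that it \emph{splits} the step otherwise. Whenever one of the candidates defined below splits a step, we refine the chain and start again.

\paragraph{The linear test}
Let $0\le j<i\le k$. Let $A$ have the signature of $B^i$, and let $\pi$ consist of two pins of the same sort, with values $c$ and $d$. If $j\geq1$, this sort must be $v$. Let $A^-$ be the structure in the signature of $B^{i-1}$ obtained by moving the tuples of $R_i$ into $R_{i-1}$, or by dropping them if $i=1$.

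The test \textsc{Lin}$_{i,j}(A,\pi)$ accepts if one can assign to each element $\alpha$ of $A$, of sort $w$, a vector $\varphi(\alpha)\in K[B_w]$ with coefficient sum $1$, so that the following hold.
\begin{enumerate}
\item[(L1)] For each $(\alpha,\beta)\in R_i^A$, the vectors $p\varphi(\alpha)$ and $\varphi(\beta)$ have the same image in $K[B_v/\theta_i]$.
\item[(L2)] For each $M\in\cM_{i-1}$ and $x\in\Hom(B^{i-1},M)$, the vector $x\varphi$ is in the span of $\Hom_{x\pi}(A^-,M)$.
\item[(L3)] If $j\ge1$ and $z$ is the $\theta_j$-class of $c$, then $\varphi(\alpha)$ is supported on $z$ for $\alpha\in A_v$, and on $p^{-1}(z)$ for $\alpha\in A_u$.
\end{enumerate}
Once $M$, $xc$ and $xd$ are fixed, (L2) is linear in $x$, so it suffices to impose it on a spanning set of such $x$. By Lemma~\ref{lem:frames}, the test is a linear system over $K$ that can be set up and solved in polynomial time.

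\paragraph{Candidates of the first kind}
For a set $J$ of sorts, let $A_J$ consist of two copies of $\one$, in the signature of $B^0$, glued at the sorts in $J$. Use primes for the second copy. Let $\lambda_J$ be the equivalence relation on $B_v$ generated by the pairs $(pa,pa')$, with $a,a'\in B_u$, for which
\[
\textsc{Ask}(B^0,\cM_0;A_J,\{u\mapsto a,\ v\mapsto pa,\ u'\mapsto a',\ v'\mapsto pa'\})
\]
accepts. Fix an order of the sorts, and let $W_l$ be the set of sorts $w$ such that $\lambda_{\{w\}}$ avoids step $l$. The candidates of the first kind for step $l$ are:
\begin{itemize}
\item $\lambda_{\{w\}}$, for each sort $w$;
\item $\bigvee_{w\in J}\lambda_{\{w\}}$, for each initial segment $J$ of $W_l$;
\item $\lambda_J$, for each initial segment $J$ of the complement of $W_l$.
\end{itemize}

\paragraph{Candidates of the second kind}
Let $0\le l\le j<i$, and let $z$ be a $\theta_l$-class. Obtain $A(z,j)$ from $B^i$ by restricting sort $v$ to $z$ and sort $u$ to $p^{-1}(z)$, and then, if $j\ge1$, replacing $R_j$ by $p^{-1}(z)\times z$. For pairs $(a,b)$ and $(c,d)$ in $\theta_{i-1}$, write
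\[
(a,b)\Rightarrow_{l,j}(c,d)
\]
if \textsc{Lin}$_{i,j}$ accepts $A(z,j)$ with the pins $a\mapsto c$ and $b\mapsto d$, where $z$ is the $\theta_l$-class of $a$. The candidates of the second kind for step $i$ are the equivalence relations generated by the sets
\begin{align*}
P_j(a,b)&=\{(c,d)\in\theta_{i-1}:(a,b)\Rightarrow_{j,j}(c,d)\},\\
Q_{l,j}(c,d)&=\{(a,b)\in\theta_{i-1}:\text{no }d'\mathrel{\theta_i}d\text{ satisfies }(a,b)\Rightarrow_{l,j}(c,d')\},
\end{align*}
one for each choice of the parameters. Roughly, $P$ records where a pair can be sent, and $Q$ records which pairs cannot be kept apart.

\paragraph{Algorithm main loop}
Let $B_{[t]}$ be the input with only its first $t$ arcs. Before arc $t$ is added, the current library is used to prune the lists. This makes the hidden retract subdirect for the first $t$ arcs, as \textsc{AddArc} requires. Since the lists have changed, the library is then rebuilt from the beginning. Deleting an element also deletes all tuples that contain it.

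\begin{algorithm}[ht]
\caption{Deciding an arc structure with a hidden Maltsev retract}\label{alg}
\begin{algorithmic}[1]
\Function{Solve}{$B$}
\State reject if some list is empty; otherwise set $\cM=\{M_2\}$
\For{each arc $p:B_u\to B_v$ in turn, say the $t$-th}
\State mark each $b\in B_w$, for every sort $w$, for which some $(a,a')\in p$ makes\label{line:mark}
\Statex \hspace{20mm}\Call{Ask}{$B_{[t-1]},\cM;\one,\{w\mapsto b,\,u\mapsto a,\,v\mapsto a'\}$} accept
\State delete all unmarked elements
\State while one of the first $t$ maps is undefined at some element, delete that element\label{line:total}
\State reject if some list is empty
\State set $\cM=\{M_2\}$
\For{$s=1,\dots,t$} set $\cM=$ \Call{AddArc}{$B_{[s]},\cM$}
\EndFor
\EndFor
\State accept
\EndFunction
\Statex
\Function{AddArc}{$B,\cM_0$}
\State start with the chain $\theta_0=1$, $\theta_1=0$
\For{$i=1,\dots,k$}\label{line:restart}
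\If{a candidate $\gamma$ for step $i$, of either kind, splits step $i$}
\State insert $\theta_i\vee(\gamma\wedge\theta_{i-1})$ into the chain and restart the loop in line \ref{line:restart}
\EndIf
\State set $\cM_i=$ \Call{Build}{$B^i,\textsc{Lin}_{i,0}$}\label{line:build}
\EndFor
\State \textbf{return} $\cM_k$, with the relations $R_1,\dots,R_{k-1}$ dropped
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Proofs and Analysis}

The main lemma is the following. We first derive the theorems from it, and then prove it through a sequence of claims.

\begin{lemma}\label{lem:main}
Let $B$ be a total arc structure with a subdirect retract $C$ that has a Maltsev polymorphism. If $\cM_0$ is a library for $C$ without its last arc, then \textsc{AddArc}$(B,\cM_0)$ returns a library for $C$.
\end{lemma}

\subsection{Libraries, Tests, and the Main Theorems}

\begin{lemma}\label{lem:identity}
Let $\cM$ be a library for a nonempty structure $C$. Let $E$ be a retract of $C$, and let $m_E$ be any Maltsev polymorphism of $E$. There are a term $\tau$ in $m_E$ and homomorphisms $x_t:E\to M_t$ and $y_t:M_t\to E$, with $M_t\in\cM$, such that
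\[
\mathrm{id}_E=\tau(y_1x_1,\dots,y_\ell x_\ell).
\]
\end{lemma}
\begin{proof}
By composing with the retraction, we see that $\cM$ is a library for $E$. Let $(s,t)$ be a fork of $\Hom(E,E)$ with value $(c,d)$, and let $yx$ factor through $\cM$ and fix $c$ and $d$. Then $(yxs,yxt)$ is a fork at the same element with the same value. So $\Hom(E,E)$ has a frame all of whose maps factor through $\cM$. Apply Lemma~\ref{lem:frames}(a), starting from one of these maps.
\end{proof}

\begin{lemma}\label{lem:ask}
\textsc{Ask} satisfies (T1) for every library. It is faithful if $\cM$ is a library for $C$.
\end{lemma}
\begin{proof}
If $f\in\Hom_\pi(A,B)$, then $xf\in\Hom_{x\pi}(A,M)$. This proves (T1).

Suppose that the test accepts. The set of $x\in\Hom(B,M)$ with $\Hom_{x\pi}(A,M)\ne\emptyset$ is closed under the Maltsev polymorphism of $M$ and contains the maps of a frame. So it is all of $\Hom(B,M)$. Apply Lemma~\ref{lem:identity} with $E=C$, and choose $s_t\in\Hom_{x_tr\pi}(A,M_t)$. Then $\tau(y_1s_1,\dots,y_\ell s_\ell)$ is in $\Hom_{r\pi}(A,C)$.
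\end{proof}

\begin{lemma}\label{lem:shrink}
Let $\bar c$ be a possibly empty tuple in $C$, and let $T$ be faithful for pins with values $\bar c$. Then \textsc{Shrink}$(B,T,\bar c)$ returns a structure $M$ with a Maltsev polymorphism. If $x:B\to M$ is the quotient map, then there is a homomorphism $y:M\to C$ with $yx\bar c=\bar c$, and every such $y$ is injective.

In particular, if $T$ is pair faithful, then \textsc{Build}$(B,T)$ is a library for $C$.
\end{lemma}
\begin{proof}
Since $r$ fixes $\bar c$, the test accepts exactly when there is a pinned homomorphism to $C$. Initially $r$ is one, and step 1 preserves the existence of one. At the end of step 1 every such $y$ is injective, since otherwise a further identification would be accepted.

For every such $y$, the map $yxy$ also obeys the pins. Hence $xy$ is injective, and so it is an automorphism of the finite structure $M$. It follows that $(xy)^{-1}x\,m(ya,yb,yc)$ is a Maltsev polymorphism of $M$.

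Let $A$ be a structure tested in step 2, and let $\iota:M\to A$ be its copy of $M$. We claim that $T$ accepts if and only if some homomorphism $g:A\to M$ satisfies $g\iota=\mathrm{id}$. Given $g$, the map $yg$ obeys the pins. Given a pinned homomorphism $f:A\to C$, the map $xf\iota$ is an automorphism by the previous paragraph, and we take $g=(xf\iota)^{-1}xf$. Thus $T$ accepts exactly when the values chosen so far extend to a Maltsev polymorphism of $M$, and step 2 finds one.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg} runs in polynomial time on every input.
\end{lemma}
\begin{proof}
A chain of equivalence relations on $B_v$ has at most $n$ distinct members. So each call to \textsc{AddArc} restarts at most $n$ times, and all structures $B^i$ have size bounded by a fixed polynomial. Apart from $\{M_2\}$, each library has at most one member for each pair of elements, and each member is a quotient of some $B^i$, possibly with relations dropped. Hence all libraries obey one polynomial size bound, regardless of how many were computed before. Their polymorphisms are verified, so Lemma~\ref{lem:frames} always applies.

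Each call to \textsc{Ask} or \textsc{Lin} uses one stored library and makes no recursive call. There are polynomially many such calls, on structures of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (T1), the values of any solution of $B_{[t]}$ are marked in line~\ref{line:mark}, and line~\ref{line:total} does not delete them. So an instance with a solution is always accepted.

Now suppose that the input has a quasi Maltsev polymorphism and is accepted. We show that after round $t$ the current structure $B$ has a retract $C$ with a Maltsev polymorphism, such that $C_{[t]}$ is subdirect and $\cM$ is a library for $C_{[t]}$. For $t=0$ this follows from Lemma~\ref{lem:retract}.

In round $t$, let $B'$ be the structure left after the deletions, and let $C'$ be induced on the values of the solutions of $C_{[t]}$. We saw that $C'\subseteq B'$. If $b$ is marked because of $(a,a')\in p$, then by (T2) some solution of $C_{[t-1]}$ takes the values $rb$, $ra$ and $ra'$. Since $(ra,ra')\in p$, it is a solution of $C_{[t]}$. So $r(B')\subseteq C'$, and $C'$ is a retract of $B'$. It is closed under $m$, and it is nonempty because the algorithm did not reject.

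Thus $B'_{[s]}$ is total and $C'_{[s]}$ is subdirect for all $s\le t$. By Lemma~\ref{lem:main} the new $\cM$ is a library for $C'_{[t]}$. After the last round the retract is subdirect, so the input has a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Take $B=\cH$, and let $C$ be its core. Theorem~\ref{thm:main} gives a test that is faithful when there are no pins. Apply Lemma~\ref{lem:shrink} with $\bar c$ empty. Then $M$ is homomorphically equivalent to $\cH$. Every endomorphism $g$ of $M$ is injective, because $yg$ is. So $M$ is isomorphic to $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:meta}]
This is the self-reduction of \cite[Theorem 4.7]{CL}. A Maltsev polymorphism of $B$ is a homomorphism $B^3\to B$ obeying certain pins. If one exists, then this CSP instance has a Maltsev list polymorphism, also after more pins are added. So Theorem~\ref{thm:main} finds a solution one value at a time. We answer yes only if the result is verified.
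\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

Put $Z=C_v$, and let $S$ be the set of solutions of $C$. We have $pr=rp$, and $p(C_u)=Z$ since $C$ is subdirect. Every unary polynomial of $(Z,m)$ extends to an endomorphism of $C$: replace each of its constants by a solution with that value at $v$.

Call an equivalence relation $\theta$ on $B_v$ \emph{admissible} if $r(\theta)\subseteq\theta$ and the restriction of $\theta$ to $Z$ is a congruence of $(Z,m)$. Applying $r$ to connecting paths gives two facts.
\begin{enumerate}
\item[(A1)] Joins and meets of admissible relations are admissible, and they commute with restriction to $Z$.
\item[(A2)] Suppose that $P\subseteq B_v^2$ is closed under $fr$ for all unary polynomials $f$ of $(Z,m)$. Then the equivalence relation generated by $P$ is admissible, and its restriction to $Z$ is generated by $P\cap Z^2$.
\end{enumerate}

The initial chain is admissible. Assume that the current chain is admissible; Claim~\ref{cl:admissible} will show that it stays so. Then $r$ retracts $B^i$ to its substructure $C^i$ on the elements of $C$, and $m$ is a polymorphism of $C^i$. In particular, the extended polynomials are endomorphisms of every $C^i$.

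Two elements of $Z$ are $\theta_l$-related exactly when they have a common $R_l$-neighbour in $C_u$. Also, $(a,pa)\in R_l$ for all $a\in B_u$. Hence, if $f$ is an endomorphism of $C^i$ and $g=fr$, then for all $l\le i$,
\begin{equation}\label{eq:classes}
g(\theta_l)\subseteq\theta_l\qquad\text{and}\qquad pga\mathrel{\theta_l}gpa\quad\text{for all }a\in B_u.
\end{equation}

Call an input $(A,\pi)$ of \textsc{Lin}$_{i,j}$ \emph{$j$-tight} if $j=0$, or if $A_u\ne\emptyset$ and $R_j^A=A_u\times A_v$. In the latter case, any map that preserves $R_j$ and sends an element of $A_v$ into a $\theta_j$-class $z$ sends all of $A_v$ into $z$ and all of $A_u$ into $p^{-1}(z)$.

\begin{claim}\label{cl:closure}
\begin{enumerate}
\item[(a)] If $(A,\pi)$ is $j$-tight and $\Hom_\pi(A,B^i)\neq\emptyset$, then \textsc{Lin}$_{i,j}$ accepts $(A,\pi)$.
\item[(b)] If it accepts $(A,\pi)$ and $f$ is an endomorphism of $C^i$, then it accepts $(A,fr\pi)$.
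\item[(c)] If $h:A'\to A$ is a homomorphism and it accepts $A$ with $h\alpha\mapsto c$ and $h\beta\mapsto d$, then it accepts $A'$ with $\alpha\mapsto c$ and $\beta\mapsto d$.
\end{enumerate}
\end{claim}
\begin{proof}
For (a), let $\varphi$ be the homomorphism. For (b), use $fr\varphi$. Conditions (L1) and (L3) follow from \eqref{eq:classes}, and (L2) for $x$ is the old condition (L2) for $xfr$. For (c), use $\varphi h$.
\end{proof}

For a set $J$ of sorts, let $\eta_J$ be the congruence of $(S,m)$ that relates solutions agreeing on $J$. Write $\eta_w$ for $\eta_{\{w\}}$, and identify $Z$ with $S/\eta_v$.

\begin{claim}\label{cl:admissible}
All candidates are admissible, and so is every relation inserted into the chain. The restriction of $\lambda_J$ to $Z$ is $(\eta_J\vee\eta_v)/\eta_v$.
\end{claim}
\begin{proof}
Let $P=\{(s_v,s'_v):(s,s')\in\eta_J\}$. Since congruences permute, $P=(\eta_J\vee\eta_v)/\eta_v$. By Lemma~\ref{lem:ask}, the set generating $\lambda_J$ contains $P$ and is mapped into $P$ by $r$. With (A1) and (A2), this settles the first kind.

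Let $g=fr$, where $f$ is an endomorphism of $C^i$. The set $P_j(a,b)$ is closed under $g$ by Claim~\ref{cl:closure}(b). By \eqref{eq:classes}, $g$ is a homomorphism from $A(z,j)$ to $A(z',j)$, where $z$ and $z'$ are the $\theta_l$-classes of $a$ and $ga$. So, by Claim~\ref{cl:closure}(c), $(ga,gb)\Rightarrow_{l,j}(c,d')$ implies $(a,b)\Rightarrow_{l,j}(c,d')$. Hence $Q_{l,j}(c,d)$ is closed under $g$ as well. Now apply (A2) and (A1).
\end{proof}

\paragraph{Rounding the linear test}
Let $E$ be a retract of $C^i$, with retraction $e$ and a Maltsev polymorphism $m_E$. For $b\in E_v$ let $\bar b$ be its $\theta_i$-class, and for $a\in E_u$ let $\bar a$ be the $\theta_i$-class of $pa$. By \eqref{eq:classes} and $p(C_u)=Z$, these two maps have the same image $Y$. For $l\le i$, we have $(a,b)\in R_l$ if and only if $\bar a\mathrel{\theta_l}\bar b$. Since $m_E$ preserves these relations, it induces an operation on $Y$ for which both maps are homomorphisms and each $\theta_l$ is a congruence.

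\begin{claim}\label{cl:round}
Suppose that $\cM_{i-1}$ is a library for $C^{i-1}$, and that $[\theta_j,\theta_{i-1}]=0$ in $(Y,m_E)$. If \textsc{Lin}$_{i,j}$ accepts a $j$-tight input $(A,\pi)$, then $\Hom_{er\pi}(A,E)\ne\emptyset$.
\end{claim}
\begin{proof}
As in Claim~\ref{cl:closure}(b), we replace $\varphi$ and $\pi$ by $er\varphi$ and $er\pi$. So $\varphi$ is supported on $E$, and the pinned values $c,d$ lie in $E$.

The structure $E^-$ is a retract of $C^{i-1}$. By Lemma~\ref{lem:identity}, $\mathrm{id}_E=\tau(f_1,\dots,f_\ell)$, where $\tau$ is a term in $m_E$ and each $f_t=y_tx_t$ is an endomorphism of $E^-$ that factors through $\cM_{i-1}$. Apply (L2) to $x_ter$ and compose with $y_t$. This writes $f_t\varphi$ as a linear combination of members of $\Hom_{f_t\pi}(A^-,E^-)$. The coefficients sum to $1$ in $K$, so they lift to integers with sum $1$. Thus, with repetitions allowed,
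\[
f_t\varphi=g_0-g_1+g_2-\dots+g_{2h},\qquad g_0,\dots,g_{2h}\in\Hom_{f_t\pi}(A^-,E^-).
\]
Define
\[
s_t=m_E(\dots m_E(m_E(g_0,g_1,g_2),g_3,g_4)\dots,g_{2h-1},g_{2h}),\qquad s=\tau(s_1,\dots,s_\ell).
\]
Then $s_t\in\Hom_{f_t\pi}(A^-,E^-)$, and hence $s\in\Hom_\pi(A^-,E^-)$. It remains to show that $s$ preserves $R_i$.

Let $z$ and $z_t$ be the $\theta_j$-classes of $\bar c$ and $\overline{f_tc}$ in $Y$; for $j=0$ take $z=z_t=Y$. On the sorts $u$ and $v$, the vectors of $\varphi$ are supported over $z$ by (L3), and $f_t$ sends elements over $z$ to elements over $z_t$. By tightness, the maps $g_0,\dots,g_{2h}$ and $s_t$ take their values on these sorts over $z_t$.

Apply Lemma~\ref{lem:sigma} to $\theta_{i-1}\le\theta_j$ in $Y$, and write $\sigma(a,b)$ and $\psi(a)$ for $\sigma(\bar a,\bar b)$ and $\psi(\bar a)$. The groups have order at most $n$, so they are $K$-modules and $\psi$ extends linearly.

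Fix $(\alpha,\beta)\in R_i^A$. Over $z$, the relation $R_i^E$ is a disjoint union of nonempty complete bipartite blocks. By (L1), $\varphi(\alpha)$ and $\varphi(\beta)$ have the same coefficient sum on the two sides of each block. So there is $\omega\in K[R_i^E]$, supported over $z$, whose two marginals are $\varphi(\alpha)$ and $\varphi(\beta)$. Every homomorphism $A^-\to E^-$ sends $(\alpha,\beta)$ into $R_{i-1}$, where $\sigma$ is defined. By parts (b) and (c) of Lemma~\ref{lem:sigma},
\begin{align*}
\sigma(s_t\alpha,s_t\beta)&=\sum_{\nu=0}^{2h}(-1)^\nu\sigma(g_\nu\alpha,g_\nu\beta)
=\psi(f_t\varphi(\alpha))-\psi(f_t\varphi(\beta))\\
&=\sum_{(a,b)}\omega(a,b)\,\sigma(f_ta,f_tb).
\end{align*}
Let $\Lambda_t$ be the homomorphisms for $\tau$ and $z_1,\dots,z_\ell$. Using part (b) twice, and $\tau(f_1,\dots,f_\ell)=\mathrm{id}$, we get
\[
\sigma(s\alpha,s\beta)=\sum_{(a,b)}\omega(a,b)\sum_t\Lambda_t\sigma(f_ta,f_tb)
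=\sum_{(a,b)}\omega(a,b)\,\sigma(a,b)=0.
\]
The last equality holds because $\sigma$ vanishes on $R_i$. By part (a), $(s\alpha,s\beta)\in R_i$.
\end{proof}

\paragraph{What the candidates of the first kind achieve}
Call step $l$ \emph{abelian} if $[\theta_{l-1},\theta_{l-1}]\le\theta_l$ in $(Z,m)$. This includes the case where the two relations agree on $Z$.

\begin{claim}\label{cl:free}
Suppose that step $l$ is not abelian, and that none of its candidates of the first kind splits it. Then $C^k$ has the following endomorphisms.
\begin{enumerate}
\item[(a)] For all $(a,b)\in\theta_{l-1}\setminus\theta_l$ and $(c,d)\in\theta_{l-1}$ in $Z^2$, an endomorphism $f$ with $fa=c$ and $fb\mathrel{\theta_l}d$.
\item[(b)] For each $a\in Z$, an endomorphism that fixes the $\theta_l$-class of $a$ in $Z$ pointwise, and maps the $\theta_{l-1}$-class of $a$ in $Z$ into it.
\end{enumerate}
\end{claim}
\begin{proof}
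We work in $(S,m)$ and use the same names for the relations $\theta_t$ and their preimages in $S$. Put $\beta=\theta_{l-1}$ and $\delta=\theta_l$, so that $[\beta,\beta]\not\le\delta$. For any congruence $\xi$, modularity and $\eta_v\le\delta$ give
\[
\delta\vee((\xi\vee\eta_v)\wedge\beta)=\delta\vee(\xi\wedge\beta).
\]
So, by Claim~\ref{cl:admissible} and (A1), $\eta_w$ avoids the step for $w\in W_l$ and covers it for $w\notin W_l$. Moreover, each join of the $\eta_w$ over an initial segment of $W_l$ either covers or avoids the step, and so does each meet over an initial segment of the complement.

If $\xi$ and $\xi'$ avoid the step, then $[\xi\vee\xi'\vee\delta,\beta]\le\delta$. Hence $\beta\not\le\xi\vee\xi'\vee\delta$, and $\xi\vee\xi'$ does not cover the step. If $\xi$ and $\xi'$ cover the step, then
\[
[\beta,\beta]=[\delta\vee(\xi\wedge\beta),\ \delta\vee(\xi'\wedge\beta)]\le\delta\vee(\xi\wedge\xi'\wedge\beta),
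\]
so $\xi\wedge\xi'$ does not avoid it. By induction along the initial segments, and by modularity, the congruences
\[
\kappa=\delta\vee\bigvee_{w\in W_l}\eta_w,\qquad\mu=\beta\wedge\bigwedge_{w\notin W_l}\eta_w
\]
satisfy $\kappa\wedge\beta=\delta$ and $\mu\circ\delta=\beta$.

Let $g:S\to S$ be any map that is constant on $\kappa$-classes and has its image in one $\mu$-class. Each $\eta_w$ and each $\theta_t$ is below $\kappa$ or above $\mu$, so $g$ preserves it. Therefore $g$ induces a map on each $C_w$. Every tuple of an arc of $C$ comes from a solution, and $R_t$ restricted to $C$ is $\{(s_u,s'_v):s\mathrel{\theta_t}s'\}$. So the induced maps form an endomorphism of $C^k$.

(a) Lift $a,b,c,d$ to $s^a,s^b,s^c,s^d\in S$. Then $s^a$ and $s^b$ are not $\kappa$-related, and there is $s'$ with $s^c\mathrel\mu s'\mathrel\delta s^d$. Let $g$ take the value $s^c$ on the $\kappa$-class of $s^a$, and the value $s'$ elsewhere.

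(b) Lift $a$ to $s^a$. A $\kappa$-class that meets the $\beta$-class of $s^a$ meets it in exactly one $\delta$-class. On such a $\kappa$-class, let the value of $g$ be an element of that $\delta$-class which is $\mu$-related to $s^a$, choosing $s^a$ for its own class. On all other $\kappa$-classes let the value be $s^a$. Then $s\mapsto m(s,gs,s^a)$ fixes the $\delta$-class of $s^a$ pointwise, and maps the $\beta$-class of $s^a$ into it.
\end{proof}

\paragraph{What the candidates of the second kind achieve}
The next claim says that, when the algorithm finds no way to split a step, the polymorphisms of $C^i$ preserve no intermediate equivalence relation on $Z$ either.

\begin{claim}\label{cl:prime}
Suppose that line~\ref{line:build} is reached for $i$, and that $\cM_{i-1}$ is a library for $C^{i-1}$. Then for all $(a,b)\in\theta_{i-1}\setminus\theta_i$ and $(c,d)\in\theta_{i-1}$ in $Z^2$, there is an endomorphism $f$ of $C^i$ with $fa=c$ and $fb\mathrel{\theta_i}d$.
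\end{claim}
\begin{proof}
None of the steps $1,\dots,i$ is split by one of its candidates. If step $i$ is not abelian, use Claim~\ref{cl:free}(a). Otherwise, let $j$ be least with $[\theta_j,\theta_{i-1}]\le\theta_i$ in $(Z,m)$. Then $j<i$.

Call a pair \emph{nontrivial} if it lies in $(\theta_{i-1}\setminus\theta_i)\cap Z^2$. We may assume that there is such a pair. If a class $z$ meets $Z$, then $A(z,j)$ is $j$-tight. So Claim~\ref{cl:closure}(a) and Claim~\ref{cl:round}, with $E=C^i$ and $m_E=m$, show that \textsc{Lin}$_{i,j}$ satisfies (T1) and (T2) on $A(z,j)$. Also, every homomorphism $A(z,j)\to C^i$ preserves $\theta_{i-1}$ and $\theta_i$ on $z\cap Z$, by the description of these relations through common neighbours.

\emph{Moving a pair when the source is one $\theta_j$-class.}
Let $(a,b)$ be nontrivial, and let $z$ be the $\theta_j$-class of $a$ in $B_v$. Then
\[
P_j(a,b)\cap Z^2=\{(fa,fb):f\in\Hom(A(z,j),C^i)\}.
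\]
This relation is closed under $m$. It is reflexive, since solutions give constant homomorphisms. Hence it is a congruence. It contains $(a,b)$, as we may take $f=r$. So the candidate does not avoid step $i$, and it must cover it. Since congruences permute, we obtain:
\begin{equation}\label{eq:move}
\text{for each }(c,d)\in\theta_{i-1}\cap Z^2\text{, some }f:A(z,j)\to C^i\text{ has }fa=c\text{ and }fb\mathrel{\theta_i}d.
\end{equation}

\emph{Separated pairs.}
For $l\le j$, call $(a,b)\in\theta_{i-1}\cap Z^2$ \emph{$l$-separated} if some homomorphism $f:A(z,j)\to C^i$ sends it outside $\theta_i$, where $z$ is now the $\theta_l$-class of $a$. By tightness, such an $f$ maps into $A(z',j)$, where $z'$ is the $\theta_j$-class of $fa$. So we can compose it with a map from \eqref{eq:move}. Thus, for any $(c,d)\in\theta_{i-1}\cap Z^2$, an $l$-separated pair can be sent to some $(c,d')$ with $d'\mathrel{\theta_i}d$.

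Fix a nontrivial pair $(c,d)$. By the last sentence and (T1), an $l$-separated pair is not in $Q_{l,j}(c,d)$. Conversely, by (T2), a pair in $\theta_{i-1}\cap Z^2$ that is not in $Q_{l,j}(c,d)$ is $l$-separated. Hence $Q_{l,j}(c,d)\cap Z^2$ is the set of pairs that are not $l$-separated. By its definition this set is an equivalence relation on $Z$ between $\theta_i$ and $\theta_{i-1}$. The candidate does not split step $i$, so:
\begin{equation}\label{eq:allornone}
\text{if one pair is $l$-separated, then every nontrivial pair is $l$-separated.}
\end{equation}

\emph{Enlarging the source.}
We show that every nontrivial pair is $l$-separated, for $l=j,j-1,\dots,0$. For $l=j$ use $r$. Assume the statement for some $l$ with $1\le l\le j$. We first find a pair $(a,b)\in\theta_{i-1}\cap Z^2$ and an endomorphism $h$ of $C^k$ such that $(ha,hb)$ is nontrivial and $h$ maps the $\theta_{l-1}$-class of $a$ in $Z$ into one $\theta_l$-class.

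If step $l$ is not abelian, take any nontrivial pair and use Claim~\ref{cl:free}(b). Suppose that step $l$ is abelian. By the choice of $j$, we have $[\theta_{i-1},\theta_{l-1}]\not\le\theta_i$. So \eqref{eq:tc} fails: there are a polynomial $t$ of $(Z,m)$, a pair $a\mathrel{\theta_{i-1}}b$, and tuples $\bar x\mathrel{\theta_{l-1}}\bar x'$ with
\[
(t(a,\bar x),t(a,\bar x'))\in\theta_i,\qquad(t(b,\bar x),t(b,\bar x'))\notin\theta_i.
\]
Put
\[
h(y)=m\big(t(y,\bar x'),\,t(y,\bar x),\,t(b,\bar x)\big).
\]
Then $ha\mathrel{\theta_i}t(b,\bar x)$ and $hb=t(b,\bar x')$, so $(ha,hb)$ is nontrivial. Replacing $\bar x'$ by $\bar x$ makes $h$ constant. The term condition therefore gives $h(\theta_{l-1})\subseteq[\theta_{l-1},\theta_{l-1}]\le\theta_l$. Extend the polynomial $h$ to an endomorphism of $C^k$.

In both cases $h$ commutes with $p$. So $hr$ is a homomorphism $A(z,j)\to A(z',j)$, where $z$ is the $\theta_{l-1}$-class of $a$ and $z'$ is the $\theta_l$-class of $ha$. Since $(ha,hb)$ is $l$-separated, $(a,b)$ is $(l-1)$-separated. By \eqref{eq:allornone} the induction step is complete.

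Finally, $A(B_v,j)$ contains all elements and tuples of $C^i$. So a homomorphism $A(B_v,j)\to C^i$ restricts to an endomorphism of $C^i$. Every nontrivial pair is $0$-separated, and we saw that it can then be sent to $(c,d')$ with $d'\mathrel{\theta_i}d$, for any given $(c,d)$.
\end{proof}

\begin{claim}\label{cl:faithful}
Under the assumptions of Claim~\ref{cl:prime}, \textsc{Lin}$_{i,0}$ is pair faithful for $r:B^i\to C^i$.
\end{claim}
\begin{proof}
(T1) is Claim~\ref{cl:closure}(a). For (T2), let $\mathbf S$ be the algebra whose elements are the solutions of $C^i$ and whose operations are all the polymorphisms of $C^i$. It contains $S$, so each $C_w$ is a quotient of $\mathbf S$. Solutions are constant polymorphisms, so the unary polynomials of $\mathbf S$ and of these quotients come from endomorphisms of $C^i$. We regard congruences of the quotients as congruences of $\mathbf S$. By Claim~\ref{cl:prime}, either $\theta_i=\theta_{i-1}$ or $\theta_i\prec\theta_{i-1}$ in $\mathbf S$.

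Suppose that the test accepts $A$ with pins $\alpha\mapsto c$ and $\beta\mapsto d$ of sort $w$. By Claim~\ref{cl:closure}(b) we may assume that $c,d\in C_w$. The relation
\[
\rho=\{(f\alpha,f\beta):f\in\Hom(A,C^i)\}
\]
on $C_w$ is reflexive and is preserved by all polymorphisms, so it is a congruence. Suppose for contradiction that $(c,d)\notin\rho$.

Let $\rho^*$ be the congruence generated by $\rho$ and $(c,d)$, and choose $\rho'$ with $\rho\le\rho'\prec\rho^*$. Take $e$ and $U$ from Theorem~\ref{thm:tct} for $\rho'\prec\rho^*$. As an equivalence relation, $\rho^*$ is generated by $\rho'$ and the images of $(c,d)$ under endomorphisms. Since $e(\rho^*)\not\subseteq\rho'$, there is an endomorphism $f$ with $(efc,efd)\notin\rho'$.

The endomorphism $e$ is a retraction of $C^i$ to a structure $E$, and each $E_w$ is the projection of $U$. We claim that $E$ has a Maltsev polymorphism $m_E$ with $[1,\theta_{i-1}]=0$ in $(Y,m_E)$.
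\begin{itemize}
\item Suppose that the algebra induced on $U$ is nilpotent. Take $m_E=em$. Restriction to $U$ is a surjective lattice homomorphism, so on $U$ we still have $\theta_i=\theta_{i-1}$ or $\theta_i\prec\theta_{i-1}$. Hence $[1,\theta_{i-1}]\le\theta_i$ in the induced algebra. This passes to the reduct $(U,m_E)$ and to its quotient $Y$.
\item Suppose that $|U|=2$. Then every sort of $E$ has at most two elements. The relations of $E$ are binary and are preserved by the Maltsev operation $em$, so none has exactly three tuples. Hence they are preserved by $a+b+c$ modulo $2$. Take this operation as $m_E$. Then $(Y,m_E)$ is abelian.
\end{itemize}

By Claim~\ref{cl:closure}(b), the test accepts $A$ with the pinned values $fc$ and $fd$. Claim~\ref{cl:round}, with $j=0$, now gives a homomorphism $A\to E$ that sends $(\alpha,\beta)$ to $(efc,efd)$. So $(efc,efd)\in\rho\le\rho'$, a contradiction.
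\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Claim~\ref{cl:admissible}, the chain is admissible throughout. Consider the last pass through the loop in line~\ref{line:restart}. If $\cM_{i-1}$ is a library for $C^{i-1}$, then Claim~\ref{cl:faithful} and Lemma~\ref{lem:shrink} show that $\cM_i$ is a library for $C^i$. By induction, $\cM_k$ is a library for $C^k$. Dropping $R_1,\dots,R_{k-1}$ leaves a library for $C$.
\end{proof}

\section{An Open Problem on Hidden Taylor Cores}

Theorem~\ref{thm:main} answers the uniformity question for all targets with a Maltsev core. It does not answer it for all targets with a Taylor core.

Our proof depends on the Maltsev identities in two essential places. In Lemma~\ref{lem:identity}, forks allow maps that fix two elements at a time to generate the identity. In Claim~\ref{cl:faithful}, every reflexive relation defined by an instance is a congruence, so any error of the linear test survives in a nilpotent or two-element retract. Both properties can fail for Taylor cores.

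A natural next case is that of cores with an edge polymorphism of fixed arity. A solution of that case would give uniform algorithms on both classical sides of tractability, bounded width and few subpowers, without access to the core.

\end{document}
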